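# Coreset Complexity of Arbitrary Function Classes: Sharp Bounds via Surrogate Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coreset replaces a dataset by a few weighted points on which every function in a given class has nearly the same average. The size of an adequate random sample is governed by classical dimensions, but no such description has been available for the smallest coreset. General bounds based on discrepancy add up errors over all scales, and they have no converse once weights are allowed. We prove that the coreset complexity of every bounded class is characterized by the fat-shattering dimension of its symmetric convex hull. Error $\varepsilon$ corresponds to margin $\varepsilon/2$ within any factor $1+\eta$, and the constants depend only on $\eta$. The construction samples from a known distribution, fits a maximum likelihood surrogate to the sample, and weights the points by the inverse of the surrogate. The surrogate may be far from the true sampler, yet the likelihood equation makes its weights accurate on at least half of the data. As consequences, every $b$-bit sketch yields a coreset of $O(b)$ points, any two classes with small coresets have a small common coreset, and the Reis–Rothvoss bound for the approximate Carathéodory problem reduces to its first term. The method also characterizes the polynomial rates of relative-error coresets.

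# 1 Introduction

Learning systems often replace a large dataset by a small weighted subset before fitting models or answering queries. If the subset preserves the average of every function in a class $F$ within $\varepsilon$, it is called a coreset. The same object appears as a weighted $\varepsilon$-approximation in geometry, a positive quadrature rule in numerical analysis, and a pruned shallow network in approximation theory. In each case the basic quantity is the coreset complexity, which is the number of points that suffices for every dataset.

For random samples with equal weights, uniform approximation is governed by the VC and fat-shattering dimensions [1, 9]. Well-chosen points can do much better, and tight or nearly tight bounds have been found one class at a time (e.g., [11, 16, 19]). Karnin and Liberty [8] sought a general complexity measure that characterizes the best coreset, and proposed class discrepancy. It gives upper bounds when it decays polynomially, but their converse covers only unweighted coresets. Reis and Rothvoss [17] gave an upper bound for arbitrary norms in the form of a sum over scales, and observed that the sum can be lossy. To our knowledge, the problem of characterizing coreset complexity has remained open.

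We settle this problem for every bounded class. Our starting point is the observation of Xie et al. [21], made for off-policy evaluation, that inverse propensity weights improve when a known sampler is replaced by its maximum likelihood fit. The idea has its origin in the estimated sampler of [7]. In those works the surrogate approaches the true sampler, and fitting it removes the part of the error that lies along the score. We instead choose a surrogate family whose score directions include the whole class $F$, and we let the fit move far from the truth. The likelihood equation then bounds the error for all functions at once. The sample only has to be large enough to keep the surrogate positive on half of the data, which takes a number of points proportional to a shattering dimension, with no factor of $1/\varepsilon^2$. Alternating two uses of this step gives a coreset whose size matches a simple lower bound.

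# 2 Coresets for General Function Classes

This section defines coreset complexity and reviews the general tools for bounding it.

## 2.1 Coreset Complexity

Let $F$ be a nonempty, uniformly bounded class of real functions on a set $\mathcal X$. We identify a finitely supported signed measure $a$ with its vector of weights, and write

$$\langle a,f\rangle=\sum_x a(x)f(x),\qquad \|a\|_F=\sup_{f\in F}|\langle a,f\rangle|,\qquad \|a\|_1=\sum_x|a(x)|.$$

A *dataset* is a finitely supported probability measure $P$. An *$\varepsilon$-coreset* of $P$ is a probability measure $P'$ such that

$$\operatorname{supp}P'\subseteq\operatorname{supp}P,\qquad \|P'-P\|_F\le\varepsilon. \tag{2.1}$$

Its size is $|\operatorname{supp}P'|$. The *coreset complexity* $N_F(\varepsilon)$ is the least $k$, possibly infinite, such that every dataset has an $\varepsilon$-coreset of size at most $k$. Throughout, $C$ denotes a universal constant whose value may vary.

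## 2.2 Sampling, Discrepancy, and Reweighting

An equally weighted random sample needs order $1/\varepsilon^2$ points even for one nonconstant function. The standard improvement halves the dataset repeatedly using low-discrepancy signs. For symmetric convex bodies $U,V\subset\mathbb R^p$, define

$$\mathrm{vb}_k=\sup_{v_1,\dots,v_k\in U}\ \min_{\sigma\in\{\pm1\}^k}\Big\|\sum_i\sigma_iv_i\Big\|_V,\qquad 
\mathrm{ac}_k=\sup_{\substack{S\subseteq U\\ z\in\operatorname{conv}S}}\ \inf_{v_1,\dots,v_k\in S}\Big\|z-\frac1k\sum_iv_i\Big\|_V.$$

Here $\mathrm{vb}_k/k$ is the class discrepancy of [8], and $\mathrm{ac}_k$ is the error of equally weighted coresets with repetition. Theorem 2 of [17] states that

$$\mathrm{ac}_k\le4\sum_{\ell\ge1}\frac{\mathrm{vb}_{k2^\ell}}{k2^\ell}. \tag{2.2}$$

This approach has two limitations. Every halving contributes an error, so the bound depends on how fast the discrepancy decays beyond size $k$. Also, signs do not capture the benefit of weights. If $F$ spans a space of dimension $p$, Carathéodory's theorem gives $N_F(\varepsilon)\le p+1$ for all $\varepsilon$, whereas equal weights need order at least $1/\varepsilon$ points.

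Several earlier results connect these questions with convex hulls. Alon et al. [2] introduced the $\gamma$-VC dimension, which is our dimension in the case of symmetric binary classes, and bounded it from above using discrepancy. Rudelson and Vershynin [18] related shattering to entropy, volume, and coordinate sections. Dadush et al. [5] showed that volume controls partial colorings. Iterating partial colorings, however, again produces a sum over scales.

A separate line of work fits positive weights to random points. Recent results treat finite-dimensional spaces and reproducing kernel Hilbert spaces [6, 14], and they rely on that linear structure.

# 3 Coresets via Surrogate Sampler

For a finite set $Z\subseteq\mathcal X$, let $K_Z\subset\mathbb R^Z$ be the closed convex hull of the restrictions of $F\cup(-F)$ to $Z$. This set is compact and symmetric, and $\|a\|_F=\max_{g\in K_Z}\langle a,g\rangle$ for $a\in\mathbb R^Z$.

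Fix $\gamma>0$ and a dataset $\nu$ with support $\Omega$. Draw $x_1,\dots,x_m$ independently from $\nu$, and let $\nu_m$ be their empirical measure. Although $\nu$ is known, we refit it within the family of intensities $h_+\nu$, where $h_+=\max\{h,0\}$ and $h$ ranges over

$$H=\Big\{c+\frac{g}{8\gamma}:\ c\in\mathbb R,\ g\in K_\Omega\Big\}.$$

The true sampler corresponds to $h\equiv1$. The surrogate $\widehat h$ maximizes the Poisson log-likelihood

$$L(h)=\frac1m\sum_{i=1}^m\log h(x_i)-\langle\nu,h_+\rangle \tag{3.1}$$

over $H$, where $L(h)=-\infty$ if some $h(x_i)\le0$. Its inverse propensity weights form the measure

$$\widehat u=\frac1m\sum_{i=1}^m\frac{\delta_{x_i}}{\widehat h(x_i)}. \tag{3.2}$$

For a linear family without the positive part, such weights are familiar from empirical likelihood [15, 20]. The positive part allows the surrogate to vanish on some of the data. We will see that $\widehat u$ always approximates the part of $\nu$ that the surrogate covers, with error at most $8\gamma$.

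## 3.1 Theoretical Analysis

The analysis uses one dimension and one event.

**Definition 3.1** (Convex Shattering Dimension)**.** A finite set $Z$ is *$\gamma$-shattered* by $F$ if $K_Z\supseteq[-\gamma,\gamma]^Z$. Comparing support functions, this is equivalent to

$$\|a\|_F\ge\gamma\|a\|_1\quad\text{for all }a\in\mathbb R^Z. \tag{3.3}$$

We denote by $d_F(\gamma)$ the supremum of the sizes of such sets.

Subsets of shattered sets are shattered. The number $d_F(\gamma)$ is the usual fat-shattering dimension of the closed symmetric convex hull of $F$. Indeed, if functions $g_\sigma$ realize all sign patterns $\sigma$ with margin $\gamma$ around some thresholds, then the functions $(g_\sigma-g_{-\sigma})/2$ establish (3.3).

**Definition 3.2** (Margin Event)**.** For the sample $x_1,\dots,x_m$, define

$$\mathcal E=\Big\{\nu_m\{g\ge s+2\gamma\}\le\nu\{g>s\}+\tfrac1{10}\ \text{ for all }g\in K_\Omega,\ s\in\mathbb R\Big\}. \tag{3.4}$$

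The event asks only for constant accuracy, however small $\gamma$ is. This is why the following upper bound is linear in the dimension and has no other dependence on $\varepsilon$.

**Theorem 3.3** (Characterization of Coreset Complexity)**.** For every uniformly bounded class $F$, every $\varepsilon>0$, and every $\eta\in(0,1]$,

$$\frac{\eta}{1+\eta}\cdot d_F\Big(\frac{(1+\eta)\varepsilon}{2}\Big)\ \le\ N_F(\varepsilon)\ \le\ C\log\frac2\eta\cdot\Big(d_F\Big(\frac{\varepsilon}{2(1+\eta)}\Big)+1\Big). \tag{3.5}$$

The lower bound also holds for coresets with signed weights that sum to one.

*Proof.* The proof is given in §A. □

Taking $\eta=1$ gives

$$\tfrac12\,d_F(\varepsilon)\le N_F(\varepsilon)\le C\big(d_F(\varepsilon/4)+1\big).$$

The constant does not depend on the class, its range, or the dataset. No regularity across scales is assumed, and the dimension may be infinite at every smaller margin. Up to constants, the theorem contains Carathéodory's bound, since $d_F\le\dim\operatorname{span}F$. It also contains Maurey's bound for the unit ball of a Hilbert space, where random signs show that $d_F(\gamma)\le\gamma^{-2}$.

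Letting $\eta\to0$ identifies the scale exactly:

$$\inf\{\varepsilon:N_F(\varepsilon)<\infty\}=2\inf\{\gamma:d_F(\gamma)<\infty\}.$$

The factor $\eta/(1+\eta)$ cannot be improved. For $F=\{\pm\gamma\}^{\mathcal X}$ with $|\mathcal X|=n$, we have $d_F(\gamma)=n$, and keeping the $k$ heaviest points gives error at most $2\gamma(1-k/n)$.

The definition in [8] does not require the weights to sum to one. The upper bound applies to that definition as well, and the lower bound holds for arbitrary real weights if its margin is doubled (see §A).

## 3.2 Practical Considerations

The upper bound comes from one procedure that works for all classes. For functions bounded by one and $\varepsilon\le1/2$, it solves $O(\log(1/\varepsilon)+\log(1/\eta))$ convex programs in expectation. When $F$ is finite, these have size polynomial in $|F|$ and $|\operatorname{supp}P|$. We assume exact primal and dual solutions and do not analyze finite precision.

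Each random step succeeds with probability at least $1/2$, and its success can be checked. The dimension therefore need not be known, since one can double the sample size until the steps succeed. Moreover, only the dimension of $F$ restricted to the given dataset enters the analysis.

# 4 Applications

We now use the characterization to compare coresets with other summaries. All proofs are in §E.

## 4.1 Sketches

A *$b$-bit $\varepsilon$-sketch* encodes each dataset $P$ by $b$ bits, from which $\langle P,f\rangle$ can be recovered within $\varepsilon$ for all $f\in F$. The encoding is arbitrary and need not store any data point.

**Corollary 4.1** (Sketches Yield Coresets)**.** If $F$ has a $b$-bit $\varepsilon$-sketch, then for every $\eta\in(0,1]$,

$$N_F\big((2+\eta)\varepsilon\big)\le C\eta^{-2}\log(2/\eta)\cdot(b+1).$$

The factor $2$ is optimal. For $F=\{\pm\varepsilon\}^{\mathcal X}$ with $\mathcal X$ infinite, always answering zero is an $\varepsilon$-sketch, while $N_F$ is infinite below $2\varepsilon$.

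## 4.2 Simultaneous Coresets

Sós asked whether the hereditary discrepancy of a union of two set systems is bounded in terms of those of its parts. An example of Hoffman shows that it is not (see [13]). For coreset complexity the answer is positive, even though the points and weights that suit one class may be useless for the other.

**Corollary 4.2** (Unions)**.** For uniformly bounded classes $F$ and $G$ on the same set,

$$N_{F\cup G}(3\varepsilon)\le C\big(N_F(\varepsilon)+N_G(\varepsilon)\big).$$

## 4.3 Equal Weights

Passing through a weighted coreset removes the sum in (2.2).

**Corollary 4.3** (Approximate Carathéodory Bound)**.** For all symmetric convex bodies $U,V$ and all $k\ge1$, we have $\mathrm{ac}_k\le C\cdot\mathrm{vb}_k/k$.

## 4.4 Relative Error

Suppose that the functions in $F$ are nonnegative. Let $N_F^\times(\varepsilon)$ be the least $k$ such that every dataset $P$ admits a nonnegative measure $\mu$ on at most $k$ of its points with $|\langle\mu-P,f\rangle|\le\varepsilon\langle P,f\rangle$ for all $f\in F$. For a nonnegative measure $p$ with finite support $Z$, define the normalized class

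$$F_p=\{0\}\cup\Big\{x\mapsto\frac{|Z|\,p(x)f(x)}{\langle p,f\rangle}:\ f\in F,\ \langle p,f\rangle>0\Big\}.$$

Let $d_F^\times(\gamma)$ be the supremum of $|\operatorname{supp}p|$ over all $p$ whose support is $\gamma$-shattered by $F_p$.

**Theorem 4.4** (Polynomial Rates for Relative Error)**.** For $\varepsilon\in(0,1]$, we have $N_F^\times(\varepsilon)\ge d_F^\times(2\varepsilon)/2$. Conversely, let $A\ge1$ and $r>0$. If $d_F^\times(\gamma)\le A\gamma^{-r}$ for all $\gamma>0$, then $N_F^\times(\varepsilon)\le C_rA\varepsilon^{-r}$ for all $\varepsilon\in(0,1]$, where $C_r$ depends only on $r$.

For binary classes, Brakensiek and Guruswami [4] determine this size by a combinatorial parameter, up to logarithmic factors and a factor of $\varepsilon^{-2}$. Theorem 4.4 uses a less explicit dimension, but it covers real-valued classes and loses neither factor. Unlike Theorem 3.3, it needs a bound at all scales.

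# 5 Conclusion

The coreset complexity of a bounded class is determined by the fat-shattering dimension of its symmetric convex hull at half the target error. The upper bound comes from refitting a known sampler and using the likelihood equation as a uniform error guarantee. We leave open whether the factor $\log(2/\eta)$ in (3.5) is necessary, and whether relative-error coresets have a characterization at a single scale.

# A Proof of Theorem 3.3

The upper bound rests on three lemmas. The first shows that the margin event is likely.

**Lemma A.1.** There is a universal integer $C_0$ such that $\mathbb P(\mathcal E)\ge1/2$ whenever $m\ge C_0(d_F(\gamma)+1)$.

*Proof.* The proof is given in §B. □

Applying (3.4) to $-g$ with $s=-\max_ig(x_i)-2\gamma$ shows that, on $\mathcal E$,

$$\nu\big\{g\ge\max_ig(x_i)+2\gamma\big\}\le\tfrac1{10}\quad\text{for all }g\in K_\Omega. \tag{A.1}$$

The second lemma describes the surrogate weights (3.2).

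**Lemma A.2.** For every sample, a maximizer $\widehat h$ exists, and there is a function $\varphi:\Omega\to[0,1]$ such that

$$\langle\widehat u-\varphi\nu,1\rangle=0,\qquad\|\widehat u-\varphi\nu\|_F\le8\gamma. \tag{A.2}$$

On $\mathcal E$, this function satisfies $\nu\{\varphi=1\}\ge1/2$.

*Proof.* The proof is given in §C. □

Applied to a dataset, Lemma A.2 accounts for half of its mass. Applied to a uniform measure, it accounts for half of its points. The second use gives the next lemma.

**Lemma A.3.** Suppose that $|f|\le1$ for all $f\in F$, and let $m=2C_0(d_F(\gamma)+1)$. Every dataset with $n\ge8m$ support points has a $32\gamma$-coreset of size at most $7n/8$.

*Proof.* The proof is given in §D. □

*Proof of Theorem 3.3.* We prove the lower bound first, and then the upper bound in two steps.

**Lower bound.** Let $Z$ be a set of $n\ge1$ points that is shattered at margin $\gamma=(1+\eta)\varepsilon/2$, and let $P$ be uniform on $Z$. Let $P'$ have real weights that sum to one on $k$ of these points. The measure $P'-P$ has total mass zero and negative part at least $1-k/n$. If $\|P'-P\|_F\le\varepsilon$, then (3.3) gives

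$$\varepsilon\ge2\gamma(1-k/n)=(1+\eta)\varepsilon(1-k/n).$$

Hence $k\ge\eta n/(1+\eta)$. Without the constraint on the sum, we still have $\|P'-P\|_1\ge1-k/n$, so the same conclusion holds at margin $(1+\eta)\varepsilon$.

**Upper bound with error $81\gamma$.** Now set $\gamma=\varepsilon/(2(1+\eta))$. We may assume that $d_F(\gamma)<\infty$. By rescaling $F$ and $\varepsilon$ together, we may also assume that $|f|\le1$. Let $m=2C_0(d_F(\gamma)+1)$. We claim that for every $j\ge0$, every dataset has a coreset of size at most $8m$ and error at most

$$e_j=80\gamma+2^{1-j}.$$

For $j=0$, any single support point has error at most $2$. Let $j\ge1$ and let $P$ be a dataset. By Lemma A.1, we can fix a sample from $\nu=P$ on which $\mathcal E$ holds. Take $\widehat u$ and $\varphi$ from Lemma A.2. The remainder $(1-\varphi)P$ has mass $\rho\le1/2$. If $\rho>0$, apply the induction hypothesis to $(1-\varphi)P/\rho$ to obtain $P_1$, and put

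$$\mu=\widehat u+\rho P_1.$$

If $\rho=0$, put $\mu=\widehat u$. By (A.2), $\mu$ is a probability measure on at most $9m$ points of $\operatorname{supp}P$, and

$$\|\mu-P\|_F\le8\gamma+e_{j-1}/2.$$

If $\mu$ has more than $8m$ support points, apply Lemma A.3 once. This leaves at most $63m/8\le8m$ points. In either case the error is at most $40\gamma+e_{j-1}/2=e_j$, which proves the claim. Choosing $j$ with $2^{1-j}\le\gamma$, we obtain

$$N_F(81\gamma)\le8m. \tag{A.3}$$

**Upper bound with error $2(1+\eta)\gamma$.** For any dataset $\nu$, fix a sample of size $m$ on which $\mathcal E$ holds. Let $w$ range over probability measures on the sample. Let $\psi$ range over functions $\Omega\to[0,1]$ with $\langle\nu,\psi\rangle=1/2$. Both sets are compact and convex, so the minimax theorem gives

$$\min_{w,\psi}\|\psi\nu-w/2\|_F=\max_{g\in K_\Omega}\ \min_{w,\psi}\ \langle\psi\nu-w/2,\,g\rangle. \tag{A.4}$$

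Given $g$, let $w$ be the point mass at a sample point that maximizes $g$. The set $B=\{g<\max_ig(x_i)+2\gamma\}$ has $\nu(B)\ge9/10$ by (A.1), so $\psi=\mathbf 1_B/(2\nu(B))$ is admissible. For this pair the inner product is at most $\gamma$. Thus (A.4) is at most $\gamma$.

Take a minimizing pair on the left of (A.4), and define the dataset $\nu'=2(1-\psi)\nu$. Then

$$\big\|\nu-\tfrac12w-\tfrac12\nu'\big\|_F\le\gamma.$$

Start from $P^{(0)}=P$ and repeat this step $J$ times, obtaining $w^{(j)}$ and $P^{(j+1)}$ from $P^{(j)}$. Let $Q$ be the coreset of $P^{(J)}$ given by (A.3), and set

$$P'=\sum_{j=0}^{J-1}2^{-j-1}w^{(j)}+2^{-J}Q.$$

This is a probability measure on at most $(J+8)m$ points of $\operatorname{supp}P$, and

$$\|P'-P\|_F\le\sum_{j=0}^{J-1}2^{-j}\gamma+81\gamma\,2^{-J}\le2\gamma\big(1+40\cdot2^{-J}\big).$$

With $J=\lceil\log_2(40/\eta)\rceil$, the error is at most $\varepsilon$ and the size is as stated in (3.5). □

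# B Proof of Lemma A.1

Write $D=d_F(\gamma)+1$. We first show that restricting (3.3) to measures of total mass zero at most doubles the dimension bound.

**Lemma B.1.** If $\|a\|_F\ge\gamma\|a\|_1$ for all $a\in\mathbb R^Z$ with $\langle a,1\rangle=0$, then $|Z|<2D$.

*Proof.* Otherwise $Z$ contains two disjoint sets of size $D$. Neither is shattered, so they support measures $a_1,a_2$ with $\|a_j\|_F<\gamma\|a_j\|_1$. Some nontrivial combination $a=c_1a_1+c_2a_2$ has total mass zero. Since the supports are disjoint,

$$\|a\|_F<\gamma\big(|c_1|\|a_1\|_1+|c_2|\|a_2\|_1\big)=\gamma\|a\|_1,$$

which is a contradiction. □

Next consider partial functions, which take values in $\{0,1,*\}$. A family of them shatters a set if it realizes every $0/1$ pattern on that set. A *completion* of a partial function replaces each $*$ by $0$ or $1$. The argument for the following lemma is due to Alon, Hanneke, Holzman, and Moran [3]. We include it to record the dependence on the ratio $n/v$.

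**Lemma B.2.** Let $\mathcal P$ be a family of partial functions on an ordered set of at most $n$ points. Suppose that it shatters no set of more than $v$ points, where $1\le v\le n$. Then there is a family of at most $\exp(3v\log^2(en/v))$ binary functions that contains a completion of each member of $\mathcal P$.

*Proof.* Let $\mathrm{sh}(\mathcal Q)$ count the sets shattered by a family $\mathcal Q$. It is at least one if $\mathcal Q$ is nonempty, and $\mathrm{sh}(\mathcal P)\le(en/v)^v$.

For a point $y$, let $\mathcal Q_0$ and $\mathcal Q_1$ consist of the members of $\mathcal Q$ with values $0$ and $1$ at $y$. A set shattered by either subfamily omits $y$ and is shattered by $\mathcal Q$. If both subfamilies shatter it, then $\mathcal Q$ also shatters its union with $\{y\}$. Hence

$$\mathrm{sh}(\mathcal Q)\ge\mathrm{sh}(\mathcal Q_0)+\mathrm{sh}(\mathcal Q_1).$$

To complete $\chi\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and scan the points in order. At $y$, predict the bit $b$ with the larger $\mathrm{sh}(\mathcal Q_b)$, breaking ties toward zero. If $\chi(y)\in\{b,*\}$, output $b$ and keep $\mathcal Q$. Otherwise make a correction: output $1-b$ and replace $\mathcal Q$ by $\mathcal Q_{1-b}$.

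The family $\mathcal Q$ always contains $\chi$, and each correction at least halves $\mathrm{sh}(\mathcal Q)$. There are therefore at most $t=v\log_2(en/v)$ corrections. Their positions determine the output, so the number of outputs is at most

$$\sum_{i\le t}\binom ni\le(n/v)^t(1+v/n)^n\le\exp\big(3v\log^2(en/v)\big).\qquad\square$$

*Proof of Lemma A.1.* Associate with each pair $(g,s)$ the partial function that equals $1$ where $g\ge s+2\gamma$, equals $0$ where $g\le s$, and equals $*$ elsewhere. Suppose that this family shatters $Z$, and let $a\in\mathbb R^Z$ have total mass zero. Choosing $(g,s)$ that realizes the pattern $\mathbf 1\{a>0\}$ gives

$$\|a\|_F\ge\langle a,g\rangle=\langle a,g-s-\gamma\rangle\ge\gamma\|a\|_1.$$

Thus $|Z|<2D$ by Lemma B.1.

Let $W=\sup_{g,s}(\nu_m\{g\ge s+2\gamma\}-\nu\{g>s\})$, and draw an independent second sample $x_1',\dots,x_m'$. Apply Lemma B.2 to the union of the two samples, with $n=2m$, $v=2D$, and a fixed order on $\Omega$. The resulting family $\overline{\mathcal P}$ does not change when $x_i$ and $x_i'$ are exchanged. Each completion $\bar\chi$ of the partial function for $(g,s)$ satisfies

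$$\mathbf 1\{g\ge s+2\gamma\}\le\bar\chi\le\mathbf 1\{g>s\}.$$

Let $\sigma_i$ be independent uniform signs. Jensen's inequality, symmetrization, and the maximal inequality for finitely many sub-Gaussian variables give

$$\mathbb EW\le\mathbb E\max_{\bar\chi\in\overline{\mathcal P}}\frac1m\sum_{i=1}^m\sigma_i\big(\bar\chi(x_i)-\bar\chi(x_i')\big)\le\sqrt{\frac{12D}{m}}\,\log\frac{em}{D}.$$

For a sufficiently large universal integer $C_0\ge200$, this is at most $1/20$ whenever $m\ge C_0D$. Changing one sample point changes $W$ by at most $1/m$. The bounded differences inequality then gives $\mathbb P(W>1/10)\le e^{-m/200}\le1/2$. □

# C Proof of Lemma A.2

*Proof.* Write $h=c+g/(8\gamma)$. The likelihood $L$ is upper semicontinuous in $(c,g)$, and $L(1)=-1$. It tends to $-\infty$ as $|c|\to\infty$, uniformly over the compact set $K_\Omega$. Hence a maximizer $\widehat h$ exists, and it is positive on the sample.

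The first term of (3.1) is concave, and it is differentiable near $\widehat h$ with gradient $\widehat u$ at $\widehat h$. The function $h\mapsto\langle\nu,h_+\rangle$ is finite and convex. Its subgradients at $\widehat h$ are the measures $\varphi\nu$ with

$$0\le\varphi\le1,\qquad\varphi=1\text{ on }\{\widehat h>0\},\qquad\varphi=0\text{ on }\{\widehat h<0\}. \tag{C.1}$$

By the optimality condition over the convex set $H$, there is such a $\varphi$ for which $a=\widehat u-\varphi\nu$ satisfies

$$\langle a,h\rangle\le\langle a,\widehat h\rangle\quad\text{for all }h\in H. \tag{C.2}$$

Taking $h=\widehat h\pm1$ gives $\langle a,1\rangle=0$. By (3.2) we have $\langle\widehat u,\widehat h\rangle=1$, and by (C.1) we have $\varphi\widehat h=\widehat h_+$. Taking $h=g/(8\gamma)$ in (C.2) and maximizing over $g\in K_\Omega$ therefore gives

$$\frac{\|a\|_F}{8\gamma}\le\langle a,\widehat h\rangle=1-\langle\nu,\widehat h_+\rangle\le1.$$

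This proves (A.2).

For the last claim, the identity $\langle a,1\rangle=0$ reads

$$\frac1m\sum_{i=1}^m\frac1{\widehat h(x_i)}=\langle\nu,\varphi\rangle\le1.$$

By Markov's inequality, $\nu_m\{\widehat h\ge1/4\}\ge3/4$. Write $\widehat h=\widehat c+\widehat g/(8\gamma)$ and apply (3.4) to $\widehat g$ with $s=-8\gamma\widehat c$. On $\mathcal E$, we obtain

$$\nu\{\varphi=1\}\ge\nu\{\widehat h>0\}\ge\nu_m\{\widehat h\ge1/4\}-\tfrac1{10}\ge\tfrac12.\qquad\square$$

# D Proof of Lemma A.3

*Proof.* Let $\mu$ be the dataset. As is common in support reduction arguments (cf. [19]), we modify only the set $I$ of its $\lceil n/2\rceil$ lightest points. Each has weight at most $2/n$, so $b(x)=n\mu(x)/2$ lies in $(0,1]$ on $I$. Let $\nu$ be uniform on $I$, and put $\lambda=2|I|/n\le2$. Then $\mu=\lambda b\nu$ on $I$.

Consider the class $F'=\{bf:f\in F\cup\{1\}\}$ on $I$. If $F'$ $\gamma$-shatters $Z$, then every $a\in\mathbb R^Z$ of total mass zero satisfies

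$$\|a\|_F=\|a/b\|_{F'}\ge\gamma\|a/b\|_1\ge\gamma\|a\|_1.$$

Lemma B.1 gives $d_{F'}(\gamma)+1\le2(d_F(\gamma)+1)$. By Lemma A.1, there is a sample of size $m$ from $\nu$ on which $\mathcal E$ holds for $F'$. Take $\widehat u$ and $\varphi$ from Lemma A.2 for this class, and set

$$\widetilde\mu=\mu+\lambda b\,(\widehat u-\varphi\nu).$$

This measure equals $\mu$ outside $I$ and equals $(1-\varphi)\mu+\lambda b\widehat u$ on $I$. It is therefore nonnegative and nonzero. At least $n/4$ points have $\varphi=1$, and at most $m\le n/8$ of them were sampled. Hence $\widetilde\mu$ has at most $7n/8$ support points.

By (A.2), $|\langle\widetilde\mu-\mu,f\rangle|\le16\gamma$ for all $f\in F\cup\{1\}$. In particular, the total mass of $\widetilde\mu$ is within $16\gamma$ of one. Since $|f|\le1$, normalizing $\widetilde\mu$ adds an error of at most $16\gamma$. □

# E Proofs for Section 4

*Proof of Corollary 4.1.* Let $\gamma=(1+\eta/4)\varepsilon$ and $q=\lceil11/\eta\rceil$, so that $\gamma(1-2/q)>\varepsilon$. Let $Z$ be $\gamma$-shattered with $|Z|\ge q$, and form $\ell=\lfloor|Z|/q\rfloor$ disjoint blocks of $q$ points. Each word in $[q]^\ell$ selects one point per block, and so defines a uniform dataset on $\ell$ points.

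Suppose that two words agree in fewer than $2\ell/q$ positions. By (3.3), their datasets are at distance at least $2\gamma(1-2/q)>2\varepsilon$ in $\|\cdot\|_F$, so their sketches differ. By the Chernoff bound, the fraction of words that agree with a given word in at least $2\ell/q$ positions is at most $e^{-\ell/(3q)}$. Hence $2^b\ge e^{\ell/(3q)}$, which gives

$$d_F(\gamma)\le q(3qb+1).$$

Apply the upper bound of Theorem 3.3 with $\eta/8$ in place of $\eta$, and note that $2\gamma(1+\eta/8)\le(2+\eta)\varepsilon$. □

*Proof of Corollary 4.2.* We use the following form of the Borsuk–Ulam theorem [12, §5.3]: if $Y$ is a $(q-1)$-connected finite complex with a free involution, then every odd continuous map $Y\to\mathbb R^q$ has a zero. For $1\le q<n$, this applies to the $q$-skeleton of the cube $[-1,1]^n$ under negation.

Let $\gamma=0.6\varepsilon$ and $m=C_0(\max\{d_F(\gamma),d_G(\gamma)\}+1)$. The lower bound of Theorem 3.3 with $\eta=1/5$ gives $m\le7C_0(N_F(\varepsilon)+N_G(\varepsilon))$, and we may assume that this is finite. By the upper bound with $\eta=1/4$, it suffices to prove that $d_{F\cup G}(2\gamma)<4m$.

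Suppose instead that $F\cup G$ shatters a set $Z$ of size $n\ge4m$ at margin $2\gamma$. Let $\nu$ be uniform on $Z$. Choose samples $S_F$ and $S_G$ of size $m$ on which $\mathcal E$ holds for $F$ and $G$, respectively. Let $K^F$ and $K^G$ be the two convex hulls on $Z$, and put

$$T=\bigcup_{\lambda\in[0,1]}\big(\lambda K^F\big)\times\big((1-\lambda)K^G\big).$$

The set $T$ is convex and symmetric. By the shattering assumption, for every $y\in[-1,1]^Z$ there is $(g_1,g_2)\in T$ with $g_1+g_2=2\gamma y$. Choose such pairs at the vertices of the barycentric subdivision of the boundary of the cube, with opposite pairs at opposite vertices, and extend affinely. This gives an odd continuous map $y\mapsto(g_1^y,g_2^y)\in T$ with $g_1^y+g_2^y=2\gamma y$.

By the Borsuk–Ulam theorem, there is a point $y$ in the $2m$-skeleton such that $g_1^y$ vanishes on $S_F$ and $g_2^y$ vanishes on $S_G$. At least $n-2m\ge n/2$ coordinates of $y$ equal $\pm1$.

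Let $\lambda$ correspond to this pair. If $\lambda>0$, apply (A.1) to $\pm g_1^y/\lambda$. It shows that $|g_1^y|<2\gamma\lambda$ outside at most $n/5$ points. If $\lambda=0$, then $g_1^y=0$. The same statements hold for $g_2^y$ with $1-\lambda$ in place of $\lambda$. Thus $|y|<1$ outside at most $2n/5$ points, which is a contradiction. □

*Proof of Corollary 4.3.* Take $\mathcal X=U$, and let $F$ consist of the linear functionals in the polar of $V$. Then $\|a\|_F=\|\sum_xa(x)x\|_V$. For $\gamma=2\,\mathrm{vb}_k/k$, no set of $k$ points satisfies (3.3), so $d_F(\gamma)<k$. By Theorem 3.3, every $z\in\operatorname{conv}S$ is within $4\gamma$ of a convex combination $\sum_i\lambda_iv_i$ of at most $C_1k$ points of $S$, where $C_1$ is a universal integer.

We round the weights as in [10, 17]. Put $w_i=v_i-v_1\in2U$, so that the combination equals $v_1+\sum_i\lambda_iw_i$. First round each $\lambda_i$ down to a multiple of $2^{-J}/k$, with $J$ so large that the error is at most $\gamma$.

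For $j=J,\dots,1$, consider the weights that are odd multiples of $2^{-j}/k$. Splitting their indices into $C_1$ groups of size at most $k$, we find signs with $\|\sum_i\sigma_iw_i\|_V\le2C_1\mathrm{vb}_k$. After a global flip, we may assume that $\sum_i\sigma_i\le0$. Add $2^{-j}\sigma_i/k$ to these weights.

At the end, the weights are nonnegative multiples of $1/k$ with sum at most one. Assign the missing mass to $v_1$, which costs nothing because $w_1=0$. The total error is at most $5\gamma+2C_1\mathrm{vb}_k/k$. □

*Proof of Theorem 4.4.* For the lower bound, let $Z=\operatorname{supp}p$ be $2\varepsilon$-shattered by $F_p$, and normalize $p$ to be a dataset. Let $\mu$ approximate $p$ with relative error $\varepsilon$ on $k$ points. The vector $a=\mu/p-1$ equals $-1$ on $|Z|-k$ points, so

$$\varepsilon|Z|\ge\|a\|_{F_p}\ge2\varepsilon(|Z|-k).$$

Hence $k\ge|Z|/2$.

For the upper bound, let $\mu$ be a nonnegative measure with $n\ge8C_0$ support points, and put $z=\lfloor n/(4C_0)\rfloor$. Suppose that $F_\mu$ $\gamma$-shatters a set $Z$ of size $z$. Since $\langle\mu|_Z,f\rangle\le\langle\mu,f\rangle$, the set $Z$ is $(\gamma z/n)$-shattered by $F_{\mu|_Z}$. The hypothesis then gives $\gamma\le(n/z)(A/z)^{1/r}$. Consequently $d_{F_\mu}(\gamma_n)<z$ for

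$$\gamma_n=2(n/z)(A/z)^{1/r}\le C_r'(A/n)^{1/r}.$$

Apply Lemmas A.1 and A.2 to $F_\mu$ at margin $\gamma_n$, with $\nu$ uniform on $\operatorname{supp}\mu$ and $m=C_0z\le n/4$. The nonnegative measure

$$\mu'(x)=\mu(x)\big(1-\varphi(x)+n\widehat u(x)\big)$$

has at most $3n/4$ support points. By (A.2), it satisfies $|\langle\mu'-\mu,f\rangle|\le8\gamma_n\langle\mu,f\rangle$ for all $f\in F$.

Start from $P$ and repeat this step while $n>C_rA\varepsilon^{-r}$. The support sizes decrease geometrically. For sufficiently large $C_r$, the errors $8\gamma_n$ therefore sum to at most $\varepsilon/2$. The accumulated factor lies in $[1-\varepsilon/2,\,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. □
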